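# How Many Terminal Time Derivatives Determine the Obstacle in a Mean Field Game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the obstacle function in a mean-field game (MFG) with interaction cost $am^\alpha$ from time derivatives of the value function at the terminal time. Ren, Soedjak and Tong use the first derivative, and their policy iteration converges on short horizons. We prove that this datum does not determine the obstacle in general. For every horizon, every diffusion coefficient and all $a,\alpha>0$, there is a smooth terminal cost for which a continuum of obstacles (arbitrarily many in dimension one) give the same measurement. In contrast, for $\alpha\le1$ the first two derivatives determine the obstacle, with a Lipschitz estimate independent of the horizon. This requires no smallness, no a priori bound and no knowledge of the initial density. The inverse problem becomes a stationary Bellman equation, and policy iteration for it converges globally, monotonically and quadratically. For $\alpha>1$, uniqueness from two derivatives can fail, but it holds generically.

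## 1 Introduction

Mean-field games describe the Nash equilibria of a large population of small agents [16]. A backward Hamilton–Jacobi–Bellman (HJB) equation gives the optimal cost of one agent, and a forward Fokker–Planck (FP) equation gives the population density. The cost contains an obstacle function $b(x)$, which describes the environment and usually has to be inferred from observations.

An agent pays the sum of the obstacle and a cost of crowding. Observations of the value function reveal this sum, so the inverse problem is to separate its two parts. Ren, Soedjak and Tong [19] do so by propagating a known initial density through the game inside a policy iteration. They prove convergence for the datum $\partial_tu(\cdot,T)$ when the horizon $T$ is small, and they ask for a theory on long horizons. Their result also leaves open whether the limit is the true obstacle.

In this paper we ask which terminal measurements identify the obstacle when neither the horizon nor the coupling is small. We show that $\partial_tu(\cdot,T)$ is not enough for any algorithm. We then observe that $\partial_t^2u(\cdot,T)$ turns the FP equation at time $T$ into an elliptic equation for the unobserved density. The horizon and the initial density do not appear in this equation.

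For the interaction cost $am^\alpha$, our *contributions* are the following.

1. For $\alpha\le1$, two derivatives determine the obstacle, with Lipschitz stability uniform in $T$ (Theorem 4.1).
2. In this range, a stationary policy iteration recovers the obstacle. It converges globally and quadratically, independently of $T$ (Theorem 4.2).
3. One derivative is insufficient for every $T$, $a$ and $\alpha$, even when the initial density is known (Theorem 5.1).
4. The threshold $\alpha=1$ is sharp (Theorem 5.2). Above it, two derivatives still distinguish a generic obstacle from all others (Theorem 5.3). This covers the cost $m^2$ used in the experiments of [19].

## 2 Preliminaries

### 2.1 The model and its inverse problem

On $Q=\mathbb T^d\times[0,T]$ we consider
$$
\begin{cases}
-\partial_tu-\varepsilon\Delta u+H(\nabla u)=b(x)+F(m),\\
\partial_tm-\varepsilon\Delta m-\operatorname{div}(mH_p(\nabla u))=0,\\
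u(\cdot,T)=u_T,\qquad m(\cdot,0)=m_0,
\end{cases}\tag{2.1}
$$
where $F(m)=am^\alpha$ and $\varepsilon,a,\alpha>0$. These parameters and the smooth functions $H,u_T$ are known. An *equilibrium* is a solution with $u,m\in C^{4,2}(Q)$, $m>0$ and $\int m_0=1$. The data are
$$
g_1=\partial_tu(\cdot,T),\qquad g_2=\partial_t^2u(\cdot,T).
$$

We call $H$ quadratic if $H(p)=\frac12|p|^2$. In that case the substitution $u=-2\varepsilon\log\varphi$, $m=\varphi\eta$ (see [10]) gives
$$
\partial_t\varphi+\varepsilon\Delta\varphi=V\varphi,\qquad
\partial_t\eta-\varepsilon\Delta\eta=-V\eta,\qquad
V=\frac{b+F(\varphi\eta)}{2\varepsilon}.\tag{2.2}
$$

Earlier uniqueness results for inverse MFGs use different data. The linearization arguments of [17, 20] observe the value function for a whole family of initial densities. The Carleman approach of [12] gives Lipschitz stability from one solution, but it needs lateral data and an interior-time snapshot of both $u$ and $m$. Numerical methods include [8, 23, 24]. For a single parabolic equation, recovery from data at one time is studied in [21, 13, 7]. Here one equilibrium is observed at one instant, and the density is not observed.

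### 2.2 Policy iteration with one derivative

Policy iteration is due to Howard [11], and its relation to Newton's method is explained in [18]. It was brought to MFGs in [5]. The inverse method of [19] rests on the HJB equation at time $T$:
$$
b+F(m(\cdot,T))=f,\qquad f:=-g_1-\varepsilon\Delta u_T+H(\nabla u_T).\tag{2.3}
$$
It solves the FP equation for the current policy, updates $b$ through (2.3), and then evaluates and improves the policy. For quadratic $H$, the iterates converge linearly to some solution of the inverse problem if $T\le\bar T$. The bound $\bar T$ depends on the data and on $u_T$. The recent extension [24] quotes the same short-time guarantee.

### 2.3 Notations

We write $\|\cdot\|$ for the supremum norm and $w_+=\max(w,0)$. Unmarked integrals are over the torus. We fix $r>d+2$ and use the standard Schauder, $W^{2,r}$ and $W^{2,1}_r$ estimates [9, 15]. Throughout,
$$
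s=1/\alpha,\qquad\gamma=\varepsilon(s-1).
$$

## 3 Policy iteration with two derivatives

### 3.1 Reduction to a stationary equation

Define from the data
$$
q=H_p(\nabla u_T),\qquad h=-g_2-\varepsilon\Delta g_1+q\cdot\nabla g_1,\qquad
A\mu=\varepsilon\Delta\mu+\operatorname{div}(\mu q).
$$
The kernel of $A$ is spanned by a smooth positive probability density $\mu_*$. Set
$$
\mathcal Lw=\mu_*^{-1}A(\mu_*w)=\varepsilon\Delta w+(q+2\varepsilon\nabla\log\mu_*)\cdot\nabla w,
\qquad\hat h=\frac{h}{a\mu_*^\alpha}.
$$

**Lemma 3.1.** *The terminal density $\mu=m(\cdot,T)$ of an equilibrium satisfies*
$$
a\alpha\,\mu^{\alpha-1}A\mu=h.\tag{3.1}
$$
*The function $z=(\mu/\mu_*)^\alpha$ satisfies*
$$
\mathcal N(z):=\mathcal Lz+\gamma\frac{|\nabla z|^2}{z}=\hat h,\qquad
\int z^s\mu_*=1,\qquad b=f-a\mu_*^\alpha z.\tag{3.2}
$$
*Moreover, $h$ takes both signs unless $h\equiv0$, in which case $\mu=\mu_*$.*

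*Proof.* Differentiating the HJB equation in time removes $b$ and gives $\partial_tF(m)=h$ at $t=T$. The FP equation gives $\partial_tm=A\mu$ there, which proves (3.1). For positive $w$, the chain rule gives
$$
\mathcal L(w^s)=s\,w^{s-1}\mathcal N(w).\tag{3.3}
$$
With $\mu=\mu_*z^s$ and (2.3), this yields (3.2). The last claim follows from (3.1) and $\int A\mu=0$. ∎

For $\alpha<1$, (3.1) is an indefinite sublinear elliptic equation. Uniqueness of strictly positive solutions of such equations, and the use of power substitutions to prove it, are classical [2, 4, 14]. We will need a quantitative estimate, which we prove in Section 4.1.

### 3.2 Proposed algorithm

If $\alpha=1$, then (3.2) is one linear elliptic problem. If $h\equiv0$, then $z=1$. So assume $\alpha<1$ and $h\not\equiv0$. Since $\gamma>0$, (3.2) is the Bellman equation
$$
\max_{p\in\mathbb R^d}\mathcal L_pz=\hat h,\qquad
\mathcal L_p:=\mathcal L+2\gamma\,p\cdot\nabla-\gamma|p|^2 .
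$$
Its optimal policy is $p_*=\nabla\log z$. This policy describes the unknown density rather than the agents' control.

Fix $R>0$ and a measurable vector field $p^{(0)}$ with $|p^{(0)}|\le R$, not almost everywhere zero. For $k\ge0$, repeat the following steps.

(i) Solve the linear equation $\mathcal L_{p^{(k)}}z^{(k)}=\hat h$ in $W^{2,r}(\mathbb T^d)$.

(ii) Set $b^{(k)}=f-a\mu_*^\alpha z^{(k)}$ and $\mu^{(k)}=\mu_*(z^{(k)})_+^s$.

(iii) Choose a measurable policy
$$
p^{(k+1)}(x)\in\operatorname*{argmax}_{|p|\le R}\big[2p\cdot\nabla z^{(k)}(x)-|p|^2z^{(k)}(x)\big].
$$

No step uses $T$ or $m_0$.

## 4 Stability and convergence on every horizon

### 4.1 Uniqueness and Lipschitz stability

**Theorem 4.1.** *Let $0<\alpha\le1$. Consider two equilibria with the same $\varepsilon,H,F,u_T$, and mark the second by tildes. Their obstacles, initial densities and horizons are arbitrary. Then*
$$
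\|b-\tilde b\|+\|F(\mu)-F(\tilde\mu)\|\le\|g_1-\tilde g_1\|
+C\Big(1+\frac{\|h\|+\|\tilde h\|}{a}\Big)^{1/\alpha}\|h-\tilde h\|,\tag{4.1}
$$
*where $C$ depends only on $\varepsilon$, $\alpha$ and $q$. In particular, $(g_1,g_2)$ determines $b$. If $H$ is quadratic and $T$ is given, then $(g_1,g_2)$ determines the whole equilibrium, including $m_0$.*

*Remark.* The right-hand side of (4.1) involves only measured quantities. The proof uses neither convexity of $H$ nor monotonicity of $F$, and it applies to $a<0$ with $|a|$ in (4.1).

*Proof.* The main idea is that a suitable power of $(z-\tilde z)_+$ is almost $\mathcal L$-subharmonic, hence almost constant. Equality of the masses then forces it to be small.

*Step 1: an estimate for subsolutions.* The Markov semigroup $e^{t\mathcal L}$ has a continuous positive kernel. Hence there is $G=G(\varepsilon,q)$ such that $e^{\mathcal L}Y\ge G^{-1}\int Y\mu_*$ for all $Y\ge0$.

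Let $W\in C^2$ satisfy $\mathcal LW\ge-c$, and put $Y=\max W-W$. Then $e^{\mathcal L}Y\le Y+c$. Evaluating at a zero of $Y$ gives
$$
\int(\max W-W)\mu_*\le Gc.\tag{4.2}
$$

Now let $w\in C^2$ have maximum $M>0$ and satisfy $\mathcal N(w)\ge-\delta$ on $\{w>0\}$, with $\delta\ge0$. Choose smooth convex functions $\Theta_j$ that vanish near $0$, satisfy $0\le\Theta_j'\le1$, and converge uniformly to $t\mapsto t_+$. By (3.3) and $s\ge1$,
$$
\mathcal L\,\Theta_j(w_+^s)\ge-s\delta M^{s-1}\quad\text{on }\mathbb T^d.
$$
Apply (4.2) and let $j\to\infty$. Since $M^s-w_+^s\ge M^{s-1}(M-w_+)$, we obtain
$$
\int(M-w_+)\mu_*\le Gs\delta.\tag{4.3}
$$

*Step 2: the data bound the density.* Jensen's inequality gives $\int z\mu_*\le1$. Applying (4.3) to $z$ and to $\tilde z$, we find
$$
z,\tilde z\le Z:=1+Gs\,\frac{\|h\|+\|\tilde h\|}{a\min\mu_*^\alpha}.
$$

*Step 3: the difference.* Put $w=z-\tilde z$, $M=\|w\|$ and $\delta=\|h-\tilde h\|/(a\min\mu_*^\alpha)$. By symmetry we may assume $M=\max w>0$. On $\{w>0\}$, the Cauchy–Schwarz inequality gives
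$$
\frac{|\nabla z|^2}{z}\le\frac{|\nabla\tilde z|^2}{\tilde z}+\frac{|\nabla w|^2}{w}.
$$
As $\gamma\ge0$, it follows that $\mathcal N(w)\ge\mathcal N(z)-\mathcal N(\tilde z)\ge-\delta$ there. Since $M-w\le2(M-w_+)$, (4.3) gives $\int(M-w)\mu_*\le2Gs\delta$.

Write $z^s-\tilde z^s=\omega w$, where $\omega=s\int_0^1(tz+(1-t)\tilde z)^{s-1}dt$. Then
$$
z^s/Z\le z^{s-1}\le\omega\le sZ^{s-1}.
$$
The two masses are equal, so $\int\omega w\mu_*=0$. Therefore
$$
\frac MZ\le M\int\omega\mu_*=\int\omega(M-w)\mu_*\le2Gs^2Z^{s-1}\delta .
$$
Since $F(\mu)-F(\tilde\mu)=a\mu_*^\alpha w$, this and (2.3) prove (4.1).

*Step 4: the whole equilibrium.* Suppose $H$ is quadratic and the data and horizons agree. Then $b=\tilde b$, and $Y=(\varphi-\tilde\varphi,\eta-\tilde\eta)$ vanishes at $t=T$. By (2.2),
$$
\|Y'-\operatorname{diag}(-\varepsilon\Delta,\varepsilon\Delta)Y\|_{L^2}\le C\|Y\|_{L^2}.
$$
Lemma A.3 gives $Y\equiv0$. ∎

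### 4.2 Global and quadratic convergence

**Theorem 4.2.** *Let $0<\alpha<1$, and let the data come from an equilibrium with $h\not\equiv0$. For every $R$ and every admissible $p^{(0)}$, the algorithm is well defined and*
$$
b^{(k)}\ge b^{(k+1)}\ge b,\qquad\|\mu-\mu^{(k)}\|_{L^1}=1-\int\mu^{(k)}.\tag{4.4}
$$
*If $R\ge\|p_*\|$, then $\|b^{(k)}-b\|_{C^1}\to0$, and for all large $k$*
$$
\|b^{(k+1)}-b\|_{C^1}\le C\|b^{(k)}-b\|_{C^1}^2 .
$$
*The errors and $C$ depend only on $\varepsilon,F,q,h,R$ and the choices of policy, and not on $T$.*

*Remark.* The identity in (4.4) gives the exact error in the density at each step. One can therefore run the algorithm for $R=1,2,4,\dots$ in parallel and stop when some $\int\mu^{(k)}$ is close to one.

*Proof.* *Step 1: the iteration is well defined.* Let $p$ be bounded and not almost everywhere zero, and let $v\in W^{2,r}$ satisfy $\mathcal L_pv\ge0$. If $v$ had a positive maximum, it would be constant by the strong maximum principle [9, Theorem 9.6]. This contradicts $\mathcal L_pv\ge0$, so $v\le0$. By the Fredholm alternative, $\mathcal L_p:W^{2,r}\to L^r$ is invertible.

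Suppose $p^{(k+1)}=0$ almost everywhere. Then step (iii) forces $z^{(k)}$ to be a constant $c\ge0$, so $\hat h=-\gamma c|p^{(k)}|^2\le0$. This contradicts Lemma 3.1.

*Step 2: monotonicity.* Completing the square gives
$$
\mathcal L_{p^{(k)}}(z^{(k)}-z)=\gamma z\,|p^{(k)}-p_*|^2\ge0.\tag{4.5}
$$
Step (iii) gives $\mathcal L_{p^{(k+1)}}z^{(k)}\ge\hat h=\mathcal L_{p^{(k+1)}}z^{(k+1)}$. By Step 1, $z^{(k)}\le z^{(k+1)}\le z$. This proves (4.4).

*Step 3: convergence.* The iterates and the coefficients are uniformly bounded, so $z^{(k)}$ is bounded in $W^{2,r}$. Being monotone, it converges in $C^1$ and weakly in $W^{2,r}$ to some $z^\infty\le z$. If $R\ge\|p_*\|$, then $p_*$ is a competitor in step (iii). Hence
$$
\hat h\ge\mathcal Lz^{(k+1)}+\gamma\big(2p_*\cdot\nabla z^{(k)}-|p_*|^2z^{(k)}\big)-o(1)
$$
uniformly. In the limit, $\mathcal L_{p_*}(z-z^\infty)\ge0$. Since $h\not\equiv0$, we have $p_*\not\equiv0$, and Step 1 gives $z^\infty=z$.

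*Step 4: the rate.* For large $k$ we have $z^{(k)}\ge\frac12\min z$, and $p^{(k+1)}$ is the projection of $\nabla z^{(k)}/z^{(k)}$ onto the ball of radius $R$. Thus $\|p^{(k+1)}-p_*\|\le C\|z^{(k)}-z\|_{C^1}$. In particular $\mathcal L_{p^{(k)}}\to\mathcal L_{p_*}$ in operator norm, so the inverses are uniformly bounded. Now (4.5) gives
$$
\|z^{(k+1)}-z\|_{W^{2,r}}\le C\|z^{(k)}-z\|_{C^1}^2 .
$$
Finally, $b^{(k)}-b=a\mu_*^\alpha(z-z^{(k)})$. ∎

## 5 Sharpness of the data and of the exponent

In this section $H$ is quadratic.

### 5.1 One derivative does not determine the obstacle

**Theorem 5.1.** *Let $\varepsilon,a,\alpha,T>0$ be arbitrary, and let $m_0\equiv1$.*

(a) *If $d\ge2$, there are a smooth $u_T$ and a continuum of smooth obstacles whose equilibria have the same $g_1$.*

(b) *If $d=1$, then for every $n_0$ there are a smooth $u_T$ and $n_0$ smooth obstacles whose equilibria have the same $g_1$.*

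*No two of these obstacles differ by a constant.*

*Remark.* This does not conflict with [19], where $\bar T$ depends on $u_T$ and $g_1$. Our data have a translation symmetry that the obstacles lack. The iteration of [19] started from the zero policy preserves this symmetry, so it converges to none of them.

*Proof.* We may assume $d\in\{1,2\}$ and take all functions constant in any further variables. The idea is to use fast oscillations to amplify the term $F(m(\cdot,T))$ in (2.3). The homogenized inverse problem then has a symmetry-breaking bifurcation, and a degree argument transfers it to (2.1).

*Step 1: an oscillating game.* Let $\rho,\nu$ be smooth, even, positive functions on $\mathbb T$ of integral one. Put $\rho_n(x)=\rho(nx_1)$, $\nu_n(x)=\nu(nx_1)$ and $L_n=\varepsilon\rho_n^{-1}\operatorname{div}(\rho_n\nabla\,\cdot)$. For a positive function $Z$, take
$$
u_T=\varepsilon\log\rho_n-2\varepsilon\log\nu_n,\qquad
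b=2\varepsilon^2\frac{\Delta\sqrt{\rho_n}}{\sqrt{\rho_n}}-a\nu_n^\alpha Z^\alpha .
$$
With the usual ground-state factorization $(\varphi,\eta)=\sqrt{\rho_n}\,(\Phi,\Psi)$, (2.2) becomes
$$
\begin{cases}
\partial_t\Phi+L_n\Phi=W\Phi,\qquad\partial_t\Psi-L_n\Psi=-W\Psi,\\
W=\frac a{2\varepsilon}\big(\rho_n^\alpha(\Phi\Psi)^\alpha-\nu_n^\alpha Z^\alpha\big),\\
\rho_n\Phi(T)=\nu_n,\qquad\rho_n\Phi(0)\Psi(0)=1 .
\end{cases}\tag{5.1}
$$
Here $m(\cdot,T)=\nu_n\Psi(T)$. If $Z=\Psi(T)$, then (2.3) shows that $g_1$, like $u_T$, is a function of $nx_1$ alone. We seek such a fixed point $Z$ without this symmetry.

*Step 2: the homogenized game.* Define
$$
D=\Big(\int\rho^{-1}\Big)^{-1},\qquad
\kappa=\frac a{2\varepsilon}\int\rho^{1+\alpha},\qquad
\theta=\frac a{2\varepsilon}\int\rho\nu^\alpha,
$$
and $L=\varepsilon(D\partial_1^2+\partial_2^2)$, omitting $\partial_2^2$ if $d=1$. The expected limit of (5.1) is
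$$
\begin{cases}
\partial_t\Phi+L\Phi=W\Phi,\qquad\partial_t\Psi-L\Psi=-W\Psi,\\
W=\kappa(\Phi\Psi)^\alpha-\theta Z^\alpha,\qquad\Phi(T)=1,\qquad\Phi(0)\Psi(0)=1.
\end{cases}\tag{5.2}
$$
For $Z=1$, it is solved by $\Phi=1/\Psi=e^{(\kappa-\theta)(t-T)}$.

Linearize in $Z$ in the direction of an eigenfunction of $-L$ with eigenvalue $\lambda$. The amplitudes $v,w$ of the variations of $\log\Phi,\log\Psi$, and their sum $y$, satisfy
$$
v'-\lambda v=\alpha\kappa y-\alpha\theta=-(w'+\lambda w),\qquad v(T)=y(0)=0.
$$
Thus $y'=\lambda(v-w)$. With $\omega^2=\lambda^2+2\alpha\kappa\lambda$, we get
$$
y''=\omega^2y-2\alpha\lambda\theta,\qquad y(0)=0,\qquad y'(T)+\lambda y(T)=0 .
$$
Multiplying by $\sinh\omega t$ and integrating gives $w(T)=y(T)=\theta K(\lambda)$, where $K(0)=0$ and
$$
K(\lambda)=\frac{2\alpha\lambda(\cosh\omega T-1)}{\omega(\lambda\sinh\omega T+\omega\cosh\omega T)}>0\qquad(\lambda>0).
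$$
Without the forcing term $\alpha\theta$, these equations have only the zero solution. As $\lambda\to\infty$, uniformly for bounded $\kappa$,
$$
\lambda K(\lambda)\to\alpha,\qquad\lambda^2K'(\lambda)\to-\alpha.\tag{5.3}
$$

*Step 3: choice of the profiles.* Fix an even $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi\ge0$ and $\int\chi=1$. We only use profiles with
$$
\rho\ge\tfrac12,\qquad\|\rho\|_{L^{1+\alpha}}\le1+\|\chi\|_{L^{1+\alpha}}.\tag{5.4}
$$
Then $D\in[\frac12,1]$, $\kappa$ lies in a fixed compact subset of $(0,\infty)$, and the positive eigenvalues of $-L$ are at least $2\pi^2\varepsilon$.

Let $e(x)=\cos(2\pi\ell x_d)$, let $\lambda_*$ be its eigenvalue, and put $\theta_*=1/K(\lambda_*)$. By (5.3), we can fix the integer $\ell$ so large that, for all profiles satisfying (5.4),
$$
\theta_*>\frac a{2\varepsilon},\qquad
K(\lambda)\ne K(\lambda_*)\ \text{ whenever }\lambda\ge2\pi^2\varepsilon,\ \lambda\ne\lambda_* .
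$$
With $\ell$ fixed, $\theta_*$ is bounded by some $\bar\theta$ independent of $\rho$.

Let $\chi_\delta$ be the periodization of $\delta^{-1}\chi(\cdot/\delta)$. Take
$$
\rho=1+\delta^{\alpha/(1+\alpha)}(\chi_\delta-1),\qquad
\nu=1+\tau(\chi_\delta-1),\qquad0\le\tau\le\tfrac12 .
$$
For small $\delta$, (5.4) holds. As a function of $\tau$, $\theta$ satisfies
$$
\theta(0)=\frac a{2\varepsilon},\qquad\theta(\tfrac12)\ge c\,\delta^{-\alpha^2/(1+\alpha)} .
$$
Also $D<1$ is continuous in $\delta$ and tends to $1$ as $\delta\to0$. We can therefore fix $\delta$ so that $\theta(\frac12)>\bar\theta$ and $D$ is irrational.

The smooth function $\theta(\tau)$ is convex or concave, so it crosses $\theta_*$ with positive derivative. Near this crossing we use $\theta$ as the parameter for $\nu$.

Let $X$ be the space of continuous functions that are even in each variable. Since $D$ is irrational, the $\lambda_*$-eigenspace of $-L$ in $X$ is spanned by $e$.

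*Step 4: bifurcation in the limit.* The linearization of (5.2) in $(\Phi,\Psi)\in W^{2,1}_r(Q)^2$ at $Z=1$ is a compact perturbation of an isomorphism. It is injective by Step 2. The implicit function theorem gives solutions of (5.2) for $(Z,\theta)$ in a small closed neighborhood $\mathcal U$ of $(1,\theta_*)$ in $X\times\mathbb R$. Choose $C_0$ such that $C_0^{-1}\le\Phi,\Psi\le C_0$ and $\nu/\rho\le C_0$ on $\mathcal U$.

The map $S(Z,\theta)=\Psi(T)\in X$ is smooth and compact. It satisfies $S(1,\theta)=1$ and $D_ZS(1,\theta)=\theta K(-L)$. Following Crandall and Rabinowitz [6], for $\zeta\in X$ with $\int\zeta e=0$ we put
$$
\Gamma(\sigma,\zeta,\theta)=e+\zeta-\sigma^{-1}\big[S(1+\sigma(e+\zeta),\theta)-1\big].
$$
This extends smoothly to $\sigma=0$, where it equals $(I-\theta K(-L))(e+\zeta)$. It vanishes at $(0,0,\theta_*)$, and its derivative in $(\zeta,\theta)$ there is
$$
(\dot\zeta,\dot\theta)\mapsto(I-\theta_*K(-L))\dot\zeta-K(\lambda_*)\dot\theta\,e .
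$$
By Step 3, this is an isomorphism onto $X$.

Fix a small $\sigma\ne0$. Then $\Gamma=\Gamma(\sigma,\cdot,\cdot)$ has a nondegenerate zero, which is its only zero in a small closed ball $B$ around it. Under the identification $(\zeta,\theta)\leftrightarrow\zeta+\theta e$, the map $\Gamma$ is a compact perturbation of the identity. Its Leray–Schauder degree on $B$ is $\pm1$.

*Step 5: return to finite $n$.* In (5.1) and (5.2), temporarily replace $(\Phi\Psi)^\alpha$ by $\min(\Phi\Psi,16C_0^2)^\alpha$. The solutions of Step 4 are unaffected, and $W$ is now bounded uniformly in $n$.

For $(Z,\theta)\in\mathcal U$, the truncated system (5.1) has a positive $W_r^{2,1}$ solution. Indeed, freeze the product $\Phi\Psi$ in $W$, solve for $\Phi$ and then for $\Psi$, and apply Schauder's theorem in $C(Q)$. The solution $(\Phi_n,\Psi_n)$ is unique by Lemma A.1. Hence $S_n(Z,\theta)=\Psi_n(T)$ defines a continuous map into $X$.

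The maximum principle bounds $\Phi_n$, $1/\Phi_n$ and $\Psi_n$ uniformly in $n$. By Lemma A.2, $\bigcup_nS_n(\mathcal U)$ is precompact.

Suppose $(Z_n,\theta_n)\to(Z,\theta)$. By Lemma A.2, along a subsequence $\Phi_n$ converges locally uniformly for $t<T$, and $\Psi_n$ does so for $t>0$. Consequently, in the weak-$*$ sense,
$$
\rho_nW_n\rightharpoonup\kappa\min(\Phi\Psi,16C_0^2)^\alpha-\theta Z^\alpha,\qquad
\rho_n\Phi_n(T)\rightharpoonup1,\qquad\rho_n\Psi_n(0)\rightharpoonup1/\Phi(0).
$$
The same lemma shows that the limit solves the truncated system (5.2). By Lemma A.1, it is the solution of Step 4. Thus $S_n(Z_n,\theta_n)\to S(Z,\theta)$.

Define $\Gamma_n$ like $\Gamma$, with $S_n$ in place of $S$. For large $n$, no convex combination of $\Gamma$ and $\Gamma_n$ vanishes on $\partial B$. Otherwise the zeros would form a precompact sequence, and a limit point would be a zero of $\Gamma$ on $\partial B$. By homotopy invariance of the degree, $\Gamma_n$ has a zero in $B$. This gives
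$$
Z_n=S_n(Z_n,\theta_n),\qquad\int Z_ne=\sigma/2\ne0.\tag{5.5}
$$
By the same compactness, these zeros converge to the zero of $\Gamma$.

It remains to remove the truncation. Choose $t_0\in(0,T)$ with $\exp(t_0\sup_n\|W_n\|)\le2$. For large $n$, the convergence above gives
$$
(2C_0)^{-1}\le\Phi_n\le2C_0\ \text{ for }t\le T-t_0,\qquad\Psi_n\le2C_0\ \text{ for }t\ge t_0 .
$$
Moreover $\Phi_n(T)\le C_0$ and $\Psi_n(0)\le4C_0$. The maximum principle on the two remaining intervals gives $\Phi_n\le2C_0$ and $\Psi_n\le8C_0$ on $Q$. So the truncation is inactive. Since $Z_n=\Psi_n(T)$, repeated Schauder estimates show that $\Phi_n,\Psi_n,Z_n$ are smooth.

*Step 6: translations.* If $d=2$, translate the equilibrium in $x_2$ by any $\xi\in[0,1/\ell)$. If $d=1$, translate it by $\xi=j/n\in[0,1/\ell)$ with $j$ an integer, and take $n\ge\ell n_0$. By Step 1, the functions $m_0,u_T,g_1$ do not change. By (5.5), the translated terminal densities are pairwise different. Obstacles that differ by a constant produce the same density, by Lemma A.1. Hence the translated obstacles are pairwise different modulo constants. ∎

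### 5.2 Two derivatives can fail when $\alpha>1$

**Theorem 5.2.** *Let $\alpha>1$, $\varepsilon,a>0$ and $d\ge1$. For every sufficiently small $T$, there are two smooth equilibria with the same $u_T,g_1,g_2$ whose obstacles do not differ by a constant.*

*Remark.* As in Theorem 4.1, the initial densities are not prescribed.

*Proof.* It suffices to take $d=1$. We first use a small coupling constant $a'$ and a horizon $T_0$, and then rescale.

*Step 1: a symmetry condition.* We seek a solution of (2.2) with $b=-a'm(T_0)^\alpha$, with $\varphi(T_0)$ even, and with $\eta(T_0)$ not even. Then $u_T$ and $g_1$ are even, while $b$ is not. Since
$$
\partial_tm^\alpha=\alpha\varepsilon\varphi^\alpha\big(\eta^{\alpha-1}\eta_{xx}-\eta^\alpha\varphi_{xx}/\varphi\big),
$$
the functions $h$ and $g_2$ are even provided that, at time $T_0$,
$$
-\varphi_{xx}+U[\eta]\varphi=0,\qquad
U[\eta]:=\frac{(\eta^{\alpha-1}\eta_{xx})_{\rm odd}}{(\eta^\alpha)_{\rm odd}}.\tag{5.6}
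$$
The solution and its reflection in $x$ then have the same data.

*Step 2: no coupling.* Let $\bar\eta=1+\tau\cos(2\pi Jx)$ with $\tau\in[0,\frac12]$. As $c\to0$, uniformly in $x$ and $\tau$,
$$
U[\bar\eta+c\sin2\pi x]\to(1-s)\bar\eta_{xx}/\bar\eta-4\pi^2s .
$$
Write
$$
-\partial_x^2+(1-s)\bar\eta_{xx}/\bar\eta=s(-\partial_x^2)+(1-s)\big(-\partial_x^2+\bar\eta_{xx}/\bar\eta\big).
$$
Here $0<s<1$. Both operators on the right are nonnegative, with kernels spanned by $1$ and $\bar\eta$. So the lowest eigenvalue of the sum is $0$ for $\tau=0$. For $\tau=\frac12$ it is positive and, by scaling, proportional to $J^2$.

Fix a large integer $J$ and then a small $c>0$. The lowest eigenvalue of $-\partial_x^2+U[\bar\eta+c\sin2\pi x]$ is then negative at $\tau=0$ and positive at $\tau=\frac12$. Let $\eta^0$ be the trigonometric solution of $\partial_t\eta^0=\varepsilon\eta^0_{xx}$ with $\eta^0(T_0)=\bar\eta+c\sin2\pi x$. Fix $T_0$ so small that $\eta^0>0$ on $[0,T_0]$ for all $\tau$.

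*Step 3: small coupling.* Take positive $(\varphi,\eta)$ in the parabolic Hölder spaces of orders $2+\frac12$ and $4+\frac12$, respectively. Set
$$
V=\frac{a'}{2\varepsilon}\big[(\varphi\eta)^\alpha-(\varphi\eta)^\alpha(\cdot,T_0)\big].
$$
Solve the forward equation in (2.2) for $\hat\eta$, with $\hat\eta(0)=\eta^0(0)$. Let $\hat\varphi(T_0)$ be the positive ground state of $-\partial_x^2+U[\hat\eta(T_0)]$, normalized by $\int\hat\varphi(T_0)\hat\eta(T_0)=1$; it is even. Then solve the backward equation for $\hat\varphi$.

Dividing an odd periodic function by $\sin2\pi x$ costs one derivative. Hence $U$ is a smooth map from a $C^{4+1/2}$ neighborhood of $\eta^0(T_0)$ into $C^{1+1/2}$. For $a'$ near zero, the map $(\varphi,\eta)\mapsto(\hat\varphi,\hat\eta)$ is therefore locally well defined and smooth. It is constant when $a'=0$.

For each small $a'>0$, the implicit function theorem gives fixed points that depend continuously on $\tau\in[0,\frac12]$. The lowest eigenvalue still changes sign, so (5.6) holds for some $\tau$. The function $\eta(T_0)$ is close to $\eta^0(T_0)$, so it is not even. The fixed point is smooth, because each pass through the construction gains a derivative.

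*Step 4: rescaling.* Take $a'=a/n^2$ with $n$ a large integer. Then $(u,m)(nx,n^2t)$ is an equilibrium with coupling constant $a$, obstacle $n^2b(nx)$ and horizon $T_0/n^2$. Restricting to a final subinterval gives every shorter horizon. ∎

### 5.3 Two derivatives suffice generically when $\alpha>1$

Let $X^j$ be the closure of $C^\infty(\mathbb T^d)$ in $C^{j+1/2}$, which is a separable Banach space. Put
$$
\mathcal C=\{\mu\in X^6:\mu>0\},\qquad\mathcal P=\Big\{\mu\in\mathcal C:\int\mu=1\Big\}.
$$
For fixed $\varepsilon,a,\alpha,T,u_T$, let $\mathcal O\subset X^4\times\mathcal P$ be the set of pairs $(b,m_0)$ that admit an equilibrium. It contains the pair for which $(u_T,\mu_*)$ is a stationary solution.

**Theorem 5.3.** *Let $\alpha>1$, and let $\varepsilon,a,T,u_T$ be arbitrary. The set $\mathcal O$ is open. For $(b,m_0)$ outside a meager subset of $\mathcal O$, no other equilibrium on $[0,T]$, with any obstacle and any initial density, has the same data $(g_1,g_2)$.*

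*Proof.* Equation (3.1) may have several positive solutions. We show that generically they have different masses. Put $N(\mu)=\mu^{\alpha-1}A\mu$. The map $N:\mathcal C\to X^4$ is smooth, and
$$
DN(\mu)=\mu^{\alpha-1}\big(A+(\alpha-1)A\mu/\mu\big)
$$
is Fredholm of index zero. Call $\mu$ regular if this operator is invertible.

*Step 1: regular points are dense.* Take $\mu$ close to $\mu_*$ but not proportional to it. By elliptic compactness, a nonzero element of $\ker DN(\mu)$ would have a multiple $\psi$ close to $\mu_*$, hence positive. For $\xi=\psi^s\mu^{1-s}$,
$$
\frac{A\xi}{\xi}=s\frac{A\psi}{\psi}+(1-s)\frac{A\mu}{\mu}-\varepsilon s(1-s)\Big|\nabla\log\frac\psi\mu\Big|^2 .
$$
The first two terms on the right cancel. Since $\int A\xi=0$, $\psi$ is proportional to $\mu$. This forces $A\mu=0$, a contradiction. So $\mu$ is regular.

Apply the analytic Fredholm theorem along segments ending at $\mu$. It shows that the open set of regular points is dense in $\mathcal C$.

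*Step 2: different branches have different masses.* Let $y\mapsto\mu(y)$ be a local inverse of $N$, and put $I(y)=\int\mu(y)$. Let $\zeta$ solve $DN(\mu)^*\zeta=1$. It is continuous and vanishes on no open set. With $\psi=DN(\mu)^{-1}\dot y$, differentiation gives
$$
DI[\dot y]=\int\zeta\dot y,\qquad
D^2I[\dot y,\dot y]=-2(\alpha-1)\int\frac{\zeta\psi\dot y}{\mu}+O(\|\psi\|_{L^2}^2).
$$

For a smooth function $\chi$, take $\dot y_j=j\chi\cos(2\pi jx_1)$ and put
$$
\psi_j^0=-\frac{\mu^{1-\alpha}\chi\cos(2\pi jx_1)}{4\pi^2\varepsilon j}.
$$
Then $DN(\mu)\psi_j^0-\dot y_j=\chi_1\sin(2\pi jx_1)+j^{-1}\chi_2\cos(2\pi jx_1)$ with fixed $\chi_1,\chi_2\in C^4$. This is $O(j^{-2})$ in $H^{-2}$. Since $DN(\mu)^*:H^2\to L^2$ is invertible, $\psi_j=\psi_j^0+O(j^{-2})$ in $L^2$. Hence
$$
D^2I[\dot y_j,\dot y_j]\to\frac{\alpha-1}{4\pi^2\varepsilon}\int\zeta\mu^{-\alpha}\chi^2 .
$$
Thus $DI$ and $D^2I$ determine $\zeta$ and $\zeta\mu^{-\alpha}$, and therefore $\mu$. Two local inverses with disjoint ranges can have equal masses only on a nowhere dense set.

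*Step 3: exceptional terminal densities.* Let $\mathcal B$ be the set of $\mu\in\mathcal C$ for which some $\tilde\mu\ne\mu$ in $\mathcal C$ has the same mass and the same image under $N$.

By the Sard–Smale theorem [22], the critical values of $N$ form a meager set. By Step 1, so does their preimage. The regular set has a countable base of open sets on which $N$ is a diffeomorphism. Applying Step 2 to each disjoint pair of these sets shows that $\mathcal B$ is meager.

Since $N$ is homogeneous, $\mathcal B\cong(\mathcal B\cap\mathcal P)\times(0,\infty)$. By the Kuratowski–Ulam theorem, $\mathcal B\cap\mathcal P$ is meager in $\mathcal P$.

Suppose an equilibrium has $\mu\in\mathcal P\setminus\mathcal B$, and another has the same data. By (3.1) and elliptic regularity, $\tilde\mu\in\mathcal P$ and $N(\tilde\mu)=N(\mu)$. Hence $\tilde\mu=\mu$, and (2.3) gives $\tilde b=b$. The equilibria then coincide, as in Step 4 of the proof of Theorem 4.1.

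*Step 4: the forward map.* Denote variations by dots, and put $v=\dot\varphi/\varphi$, $w=\dot\eta/\eta$. The linearization of (2.2) is
$$
\begin{cases}
\partial_tv+\varepsilon\Delta v+2\varepsilon\nabla\log\varphi\cdot\nabla v=\dot V,\\
\partial_tw-\varepsilon\Delta w-2\varepsilon\nabla\log\eta\cdot\nabla w=-\dot V,\\
2\varepsilon\dot V=\dot b+a\alpha m^\alpha(v+w),
\end{cases}\tag{5.7}
$$
with $v(T)=0$ and $(v+w)(0)=\dot m_0/m_0$. In parabolic Hölder spaces of order $6+\frac12$, this is a compact perturbation of an isomorphism. If $\dot b=0$, then
$$
\frac d{dt}\int mv(v+w)=\frac{a\alpha}{2\varepsilon}\int m^{1+\alpha}(v+w)^2+2\varepsilon\int m|\nabla v|^2 ,
$$
so the homogeneous problem has only the zero solution.

By the implicit function theorem and Lemma A.1, $\mathcal O$ is open and $\mathcal M(b,m_0)=m(\cdot,T)$ is a smooth map. Smooth pairs give smooth equilibria, so $\mathcal M$ takes values in $\mathcal P$.

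It suffices to show that $D\mathcal M$ maps onto the mean-zero subspace of $X^6$ at every smooth pair. Then $\mathcal M$ is an open map on a dense open set, and $\mathcal M^{-1}(\mathcal B)$ is meager.

*Step 5: surjectivity.* Take $\dot m_0=0$ and $\dot b=2\varepsilon^2\Delta\xi$ with $\xi\in X^6$. Then
$$
(\partial_t-\varepsilon\Delta)(w-\xi)=2\varepsilon\nabla\log\eta\cdot\nabla w-\frac{a\alpha}{2\varepsilon}m^\alpha(v+w).
$$
The right-hand side is of lower order, and the heat flow smooths the initial value. Thus $\xi\mapsto w(T)-\xi$ is compact on $X^6$. Since $\dot m(T)=m(T)w(T)$, the range of $D\mathcal M$ is closed and has finite codimension.

Let a functional $\Lambda$ annihilate this range, and regard it as an element of some $H^{-J}$. Solve (5.7) with $\dot b=0$ for $(\tilde v,\tilde w)\in C([0,T];H^{-J})^2$, subject to
$$
\tilde v(T)=\Lambda,\qquad(\tilde v+\tilde w)(0)=0.
$$
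This is possible by the Fredholm alternative. The Duhamel terms are compact, and homogeneous solutions are smooth and hence zero.

For any smooth solution $(v,w)$ of (5.7) with $\dot b=0$, the quantity $\int m(\tilde vw-v\tilde w)$ is constant in time. Therefore
$$
0=\langle\Lambda,\dot m(T)\rangle=\langle\tilde v(0),\dot m_0\rangle
$$
for every smooth $\dot m_0$ of mean zero. So $\tilde v(0)$ is a constant $c$.

The pair $Y=(\varphi(\tilde v-c),\eta(\tilde w+c))$ solves the linearization of (2.2) and vanishes at $t=0$. Lemma A.3, applied in $H^{-J-2}$, gives $Y\equiv0$. Hence $\Lambda=c$, which proves the surjectivity. ∎

## 6 Conclusion and discussions

The datum $\partial_tu(\cdot,T)$ cannot support an unconditional reconstruction theory, because it can fail to identify the obstacle on any horizon and at any positive coupling strength. With $\partial_t^2u(\cdot,T)$ added, the inverse problem becomes stationary. Uniqueness then holds for all equilibria exactly when $\alpha\le1$, and for generic equilibria when $\alpha>1$. In the first range, the stability estimate and the convergence of policy iteration do not depend on the horizon. Uniqueness also holds for $F=a\log m$, since $\mu$ is then the normalized principal eigenfunction of $A-h/a$.

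Several questions remain open. The terminal costs in Theorem 5.1 oscillate rapidly, and we have not characterized those for which one derivative suffices. For $\alpha>1$, we do not know whether $(g_1,g_2)$ together with $m_0$ always determines $b$, and we have no globally convergent method. The datum $u(\cdot,0)$, also considered in [19], is not treated here. Finally, $h$ is obtained by differentiating the observations, so noisy data will require regularization. We have not tested the algorithm numerically.

## Appendix A. Auxiliary parabolic results

The following three facts are standard. We include short proofs in the forms used above.

**Lemma A.1** (Lasry–Lions uniqueness [16]). *Each of the systems (2.2), (5.1) and (5.2), truncated or not, has at most one positive $W^{2,1}_r$ solution with a given terminal value of the first component and a given initial value of the product.*

*Proof.* We use the notation of (5.1). For two solutions, put $M_i=\Phi_i\Psi_i$ and $U=\log(\Phi_1/\Phi_2)$. Then
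$$
\frac d{dt}\int\rho_nU(M_1-M_2)=\int\rho_n(W_1-W_2)(M_1-M_2)+\varepsilon\int\rho_n(M_1+M_2)|\nabla U|^2 .
$$
Both terms on the right are nonnegative, and the differentiated integral vanishes at $t=0$ and $t=T$. Hence $\nabla U=0$, so $M_1$ and $M_2$ solve the same linear FP problem. Thus $M_1=M_2$ and $W_1=W_2$, and the solutions coincide.

For the other systems, take the weight equal to $1$. For (5.2), also replace $|\nabla U|^2$ by $D|\partial_1U|^2+|\partial_2U|^2$. ∎

**Lemma A.2** (periodic homogenization [3]). *Let $\Psi_n\in W_r^{2,1}(Q)$ solve $\partial_t\Psi_n-L_n\Psi_n=-W_n\Psi_n$, with $W_n$ and $\Psi_n(0)$ uniformly bounded. Then the $\Psi_n$ are uniformly bounded, and equicontinuous on $\mathbb T^d\times[t_0,T]$ for each $t_0>0$.*

*If $\rho_nW_n\rightharpoonup W$ and $\rho_n\Psi_n(0)\rightharpoonup\Psi_0$ weakly-$*$, then every limit point solves $\partial_t\Psi-L\Psi=-W\Psi$ with $\Psi(0)=\Psi_0$. The same holds with time reversed.*

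*Proof.* Boundedness follows from the maximum principle. The change of variable $y=\int_0^{x_1}\rho_n$ is uniformly bi-Lipschitz and turns $L_n$ into $\varepsilon\partial_y(\rho_n^2\partial_y)+\varepsilon\partial_2^2$. Equicontinuity then follows from the De Giorgi–Nash estimate [15, Chapter III].

Choose periodic functions $c_1,c_2$ with $\rho(1+c_1')=D$ and $(\rho(c_1+c_2'))'=D(\rho-1)$. For a smooth test function $\zeta$ vanishing at $t=T$, put
$$
\zeta_n=\zeta+n^{-1}c_1(nx_1)\partial_1\zeta+n^{-2}c_2(nx_1)\partial_1^2\zeta .
$$
Then $\zeta_n\to\zeta$, $\partial_t\zeta_n\to\partial_t\zeta$ and $L_n\zeta_n\to L\zeta$ uniformly. Now pass to the limit in
$$
\int\rho_n\Psi_n(0)\zeta_n(0)+\int_Q\rho_n\Psi_n(\partial_t\zeta_n+L_n\zeta_n-W_n\zeta_n)=0.\qquad∎
$$

**Lemma A.3** (unique continuation, cf. [1]). *Let $\mathcal A$ be self-adjoint on a real Hilbert space $\mathcal H$ with norm $|\cdot|$. Let $Y\in C^1([0,T];\mathcal H)\cap C([0,T];\operatorname{dom}\mathcal A)$ satisfy $|Y'-\mathcal AY|\le C|Y|$. If $Y(0)=0$ or $Y(T)=0$, then $Y\equiv0$.*

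*Proof.* By time reversal, assume $Y(0)=0$. Fix $t_1<T$ and a smooth cutoff $\chi$ with $\chi=1$ on $[0,t_1]$ and $\chi(T)=0$. Put $\phi=\lambda(T-t)^2/2$ and $y=e^\phi\chi Y$. Integration by parts gives
$$
\int_0^T|y'-(\mathcal A+\phi')y|^2\ge-2\int_0^T\langle y',(\mathcal A+\phi')y\rangle=\lambda\int_0^T|y|^2 .
$$
The left-hand side is at most $2C^2\int_0^T|y|^2+C'e^{2\phi(t_1)}$, with $C'$ independent of $\lambda$. Since $\phi$ decreases, $(\lambda-2C^2)\int_0^{t_1}|Y|^2\le C'$ for large $\lambda$. Let $\lambda\to\infty$ and then $t_1\to T$. ∎
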